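\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Nested Convex Sets on Cones and Nonovershooting Finite-Time Upgrades of Linear Stabilizers}
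\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllable linear plant with a conic safe set is considered, together with a linear stabilizer that has a pointed polyhedral invariant cone in this set. If no closed-loop eigenvector in that cone lies on the safety boundary, then a continuous finite-time stabilizer that is safe from the whole cone is shown to exist exactly when the task is solvable in open loop. For a polyhedral safe set this is an eigenvector test. The stabilizer is Input-to-State Stable and Safe, and its worst-case settling time on a given ball can be made arbitrarily close to the open-loop minimum. When the invariant cone is itself the safe set, an exact test is obtained without the assumption on eigenvectors.
\end{abstract}

\section{Introduction}
In nonovershooting control \cite{KB} the set-point lies on the boundary of the safe set, so the natural invariant sets are cones. Linear stabilizers with invariant cones can be designed by the theory of positive systems \cite{Ra}, and the linear stabilizers satisfying given high-order barrier inequalities are characterized in \cite{MMOA}. Convergence in finite time without overshoot has been achieved for integrator chains by time-varying feedback \cite{ASKJ} and by homogeneous feedback \cite{PK1}, and also for multi-agent systems \cite{LPWZ}.

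The closest earlier result, and the most general one known to us, is the upgrade theorem of Polyakov and Krstic \cite[Section 5]{PK2}. It starts from a Hurwitz matrix $A+BK$ with an invariant cone $\{x:Hx\ge0\}$, where $H$ is invertible, and requires that, for some $G_0$, $Y_0$ and $\tau>0$,
\begin{equation}\label{eq:PK}
AG_0+BY_0=G_0A+A,\quad G_0B=\zero,\quad H\big(\tau(A+BK)-G_0\big)H^{-1}\text{ is Metzler}.
\end{equation}
It delivers a homogeneous finite-time stabilizer whose invariant set is a curved deformation of the original cone. A linear constraint is shown to survive the deformation when its normal is a left eigenvector of the dilation generator. This leaves open when an upgrade respecting the \emph{given} constraints exists. Condition \eqref{eq:PK} is neither necessary nor sufficient for that (Section \ref{sec:ex}).

Eigenvector tests for open-loop controllability under conic constraints go back to \cite{AFO}, see also \cite{HC}, and state constraints are known to cause positive minimal control times \cite{LTZ}. The latter effect is the main obstacle to a feedback design. On a cone the minimal time does not depend on the size of the state. If it is positive, then the settling time of every safe stabilizer is discontinuous at the origin. This rules out homogeneity of negative degree, as well as any inequality $\dot U\le-cU^{\alpha}$, $0<\alpha<1$, for a continuous Lyapunov function \cite{BB}.

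Our contributions are the following: for a closed convex safe cone and a pointed polyhedral invariant cone with no closed-loop eigenvector on the safety boundary, open-loop solvability is proved to be necessary and sufficient for a continuous finite-time upgrade; for a polyhedral safe cone this condition is reduced to an eigenvector test; under the same assumptions, the upgrade is shown to be nearly time-optimal on a given ball, Input-to-State Stable (ISS) and Input-to-State Safe (ISSf); the assumption on eigenvectors is removed when the two cones coincide, and also, for a polyhedral safe cone, when the initial states form a compact set interior to the largest possible safe region; a plant is exhibited for which the problem is solvable, but not by any homogeneous stabilizer of negative degree. Unlike the feedback of \cite{PK2}, ours is not claimed to be smooth away from the origin, so every conclusion is proved for all solutions of the closed loop.

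Defining a feedback implicitly through nested sets is the idea of Korobov's controllability function \cite{Ko} and of the canonical homogeneous norm used in \cite{PK2}. Choosing the control from a normal vector is the idea of extremal aiming \cite{KS}. Here the usual ellipsoids are replaced by zonoids \cite{Bo} generated by safe trajectories, with the origin on their boundary.

Section \ref{sec:ps} poses the problem. Section \ref{sec:tr} constructs the trajectories, and Section \ref{sec:nest} turns them into a feedback. The main theorem is in Section \ref{sec:main}, followed by examples and conclusions.

\medskip\noindent\textit{Notation.}
$|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B$ is the closed unit ball in $\R^n$; $r_+=\max\{r,0\}$; $\one$ is the vector of ones, and inequalities between vectors are entrywise; a Metzler matrix has nonnegative off-diagonal entries; $B^+$ is the pseudoinverse of $B$; a cone is pointed if it contains no line; a face of a convex cone $\Sigma$ is a convex subcone $G$ such that $x,y\in\Sigma$ and $x+y\in G$ imply $x,y\in G$; a normal to a convex set at its point $x$ is a unit vector $p$ such that $x$ maximizes $p^\top y$ on the set; $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual comparison classes; $\kappa$ denotes various positive constants.

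\section{Problem Statement}\label{sec:ps}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
and the pair $\{A,B\}$ is controllable throughout. The safe set $\Sigma\ne\R^n$ is a closed convex cone with nonempty interior. The linear stabilizer to be upgraded is described by two assumptions.

\begin{assumption}\label{as:1}
The matrix $F=A+BK$ is Hurwitz, and $\Omega\subset\Sigma$ is a nonzero pointed polyhedral cone with $e^{Ft}\Omega\subset\Omega$ for $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:2}
No eigenvector of $F$ belongs to $\Omega\cap\partial\Sigma$.
\end{assumption}

Assumption \ref{as:2} allows $\Omega$ to share facets with $\Sigma$. It holds if $\Sigma=\{x:Cx\ge0\}$ and the pair $\{F,c_i^\top\}$ is observable for each row $c_i^\top$ of $C$. It also holds if $\Omega=\{x:Hx\ge0\}$ with $H$ invertible and $HFH^{-1}$ irreducible.

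\begin{definition}
A continuous map $u:\R^n\to\R^m$ with $u(\zero)=\zero$ is a \emph{finite-time stabilizer} if the origin of $\dot x=Ax+Bu(x)$ is Lyapunov stable and the settling time
\[
T_u(x_0)=\inf\{T\ge0:\text{ every maximal solution from $x_0$ exists and vanishes on }[T,\infty)\}
\]
is locally bounded on $\R^n$. It is \emph{safe from} a set $X$ if all solutions starting in $X$ stay in $\Sigma$.
\end{definition}

As in \cite{PK2}, robustness refers to measurement noise and additive perturbations:
\begin{equation}\label{eq:pert}
\dot x=Ax+Bu(x+q_1)+q_2,\qquad q=(q_1,q_2)\in L^\infty(\R,\R^{2n}).
\end{equation}

\begin{definition}
The system \eqref{eq:pert} is \emph{ISS} if $|x(t)|\le\beta(|x(0)|,t)+\gamma(\|q\|_{L^\infty(0,t)})$ for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and all solutions. It is \emph{ISSf on} a set $\D$ if $\dist(x(t),\D)\le\gamma(\|q\|_{L^\infty(0,t)})$ for some $\gamma\in\mathcal K$ and all solutions with $x(0)\in\D$.
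\end{definition}

A \emph{trajectory} is a locally absolutely continuous function $\xi$ with $\dot\xi-A\xi\in\im B$ almost everywhere. It is \emph{safe} if its values lie in $\Sigma$. Let $\N_T$ be the convex cone of initial values of safe trajectories on $[0,\infty)$ that vanish on $[T,\infty)$. Put
\[
\N=\bigcup_{T>0}\N_T,\qquad T^*=\inf\{T>0:\Omega\subset\N_T\},\qquad E(\lambda)=\{x\in\R^n:(A-\lambda I)x\in\im B\}.
\]
No controller can bring a state outside $\N$ safely to the origin in finite time. The subspace $E(\lambda)$ consists of the eigenvectors that a linear feedback can assign to the eigenvalue $\lambda$. We seek a necessary and sufficient condition for the existence of a finite-time stabilizer that is safe from $\Omega$.

\section{Safe Trajectories in Cones}\label{sec:tr}
\subsection{Known results}
The following facts are used without proof.
\begin{itemize}
\item[(F1)] (Brunovsk\'y form \cite{Br}.) There are positive integers $n_i$ with sum $n$ and an invertible matrix $\Theta$ such that $\Theta\big(z_i^{(k)}(t)\big)_{i,\,0\le k<n_i}$ is a trajectory for all smooth scalar functions $z_i$. Moreover, $E(\lambda)=\im\Pi(\lambda)$, where $\Pi(\lambda)z=\Theta(\lambda^kz_i)_{i,\,0\le k<n_i}$.
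\item[(F2)] (\cite[Chapter 4]{TSH}.) If a state can be steered to zero inside a subspace, then this can be done in any positive time. Indeed, the trajectories in the subspace are those of a linear time-invariant system on its largest controlled invariant subspace.
\item[(F3)] (P\'olya \cite[Section 2.24]{HLP}.) If a real polynomial $\pi$ is positive on $[0,\infty)$, then $(1+r)^k\pi(r)$ has nonnegative coefficients for all large $k$.
\item[(F4)] (\cite[Chapter VI]{Sa}.) A continuous function on an interval is nonincreasing if its upper left Dini derivative is nonpositive outside a countable set.
\item[(F5)] (Kurzweil, see \cite{CLS}.) If $f$ is continuous and the origin of $\dot x=f(x)$ is Lyapunov stable and attracts all solutions, then there is a smooth, proper, positive definite function $U$ with $\nabla U^\top f<0$ off the origin.
\end{itemize}

\subsection{The linear closed loop}
\begin{lemma}\label{lem:lin}
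Under Assumption \ref{as:1}, the cone $\Omega$ is generated by the nonzero columns of a matrix $V=(v_1,\dots,v_N)$ such that $FV=VM$, where $M$ is Metzler and $M\one<0$. For each $x\in\Omega\setminus\{\zero\}$ there are $k\ge0$ and $\lambda\in\R$ such that $t^{-k}e^{-\lambda t}e^{Ft}x$ tends, as $t\to\infty$, to an eigenvector of $F$ in $\Omega$ with eigenvalue $\lambda$. If Assumption \ref{as:2} also holds, then $e^{Ft}x\in\inte\Sigma$ for all $t>0$.
\end{lemma}

\begin{proof}
Take any nonzero generators. Invariance puts $Fv_j$ in the tangent cone $\Omega+\R v_j$, so $FV=VM$ with $M$ Metzler. By pointedness there is $\eta_0$ with $\eta_0^\top V>0$. The row $\eta^\top=\eta_0^\top\int_0^\infty e^{Ft}dt$ satisfies $\eta^\top V>0$ and $\eta^\top VM=-\eta_0^\top V<0$. Hence $M$ is Hurwitz and $Md<0$ for some $d>0$ \cite{Ra}. Replacing $v_j$ by $d_jv_j$ gives $M\one<0$.

Let $x=V\alpha$ with $\alpha\ge0$. The series for $e^{(M+\kappa I)t}$, where $M+\kappa I\ge0$, shows that each entry of $e^{Mt}\alpha$ is either identically zero or positive for all $t>0$. Let $J$ index the positive entries. They form the vector $e^{M_Jt}\alpha_J$, where $M_J$ is the principal submatrix. By the Perron--Frobenius theorem, $M_J$ has a real eigenvalue $\lambda$ such that all its other eigenvalues have smaller real parts. Thus $t^{-k}e^{-\lambda t}e^{M_Jt}\to\Lambda$ for some $k$, with $\Lambda\ge0$, $\Lambda\ne\zero$ and $M_J\Lambda=\Lambda M_J=\lambda\Lambda$. Since $\Lambda\alpha_J=e^{-\lambda}\Lambda e^{M_J}\alpha_J\ne\zero$ and $\eta_0^\top V>0$, the limit of $t^{-k}e^{-\lambda t}e^{Ft}x$ is nonzero. It is the required eigenvector.

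Suppose that $e^{Ft_1}x\in\partial\Sigma$ for some $t_1>0$. Take $c\ne\zero$ that is nonnegative on $\Sigma$ and vanishes at this point. Then $c^\top v_j=0$ for $j\in J$, so the limit eigenvector lies on $\partial\Sigma$, contrary to Assumption \ref{as:2}.
\end{proof}

From now on, $\lambda_0$ is the largest eigenvalue of $F$ that has an eigenvector in $\Omega$.

\subsection{Strictly safe trajectories}
\begin{lemma}\label{lem:int}
Let $\xi:[0,t_1]\to\inte\Sigma$ be a trajectory, $t_1>0$. If $\xi(t_1)\in\overline{\N_T}$, then $\xi(0)\in\inte\N_{T+t_1}$. If $\xi(t_1)\in\overline\N$, then $\xi(0)\in\inte\N$. Moreover, every point of $\inte\N_T$ is the initial value of a Lipschitz safe trajectory vanishing on $[T,\infty)$.
\end{lemma}

\begin{proof}
By controllability, any $y_0,y_1$ are joined on $[0,t_1]$ by a trajectory bounded by $\kappa(|y_0|+|y_1|)$. Adding it to $\xi$ joins every point near $\xi(0)$ safely to every point near $\xi(t_1)$. This gives the first two claims. If $\zeta$ is a safe trajectory vanishing on $[T,\infty)$, then so is $\frac1\epsilon\int_t^{t+\epsilon}\zeta$, and the latter is Lipschitz. The initial values of such Lipschitz trajectories therefore form a dense convex subset of $\N_T$, which must contain $\inte\N_T$.
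\end{proof}

A safe trajectory may land on a face of $\Sigma$ before it reaches the origin. The next lemma shows that this can be avoided.

\begin{lemma}\label{lem:strict}
Let Assumptions \ref{as:1} and \ref{as:2} hold and $\Omega\subset\N$. Then there is a $C^1$ trajectory $\omega$ on $\R$ such that $\omega(t)\in\inte\Sigma$ for $t<0$, $\omega(t)=\zero$ for $t\ge0$, and $-\dot\omega(t)\in\Sigma$ for all $t$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of safe trajectories on $\R$ that vanish on $[0,\infty)$ and meet $\inte\Sigma$. It is nonempty: follow $e^{Ft}v$, $t\le0$, for an eigenvector $v\in\Omega$, steer $v$ safely to zero, and shift time.

For $\xi\in\mathcal T$ put $\bar\xi(t)=\int_t^\infty\xi$. This is a safe trajectory, because $\frac{d}{dt}\bar\xi-A\bar\xi=\int_t^\infty(\dot\xi-A\xi)$. The smallest face of $\Sigma$ containing $\bar\xi(t)$ is nonincreasing in $t$ and equals $\Sigma$ for large negative $t$. By counting dimensions, it equals a fixed face $G_\xi$ for all $t<0$ near zero. Choose $\xi$ so that $G=G_\xi$ has maximal dimension. If $G=\Sigma$, take $\omega=\bar\xi$.

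Suppose that $G\ne\Sigma$. Then there is $t_1<0$ such that $\bar\xi(t)\notin G$ for $t<t_1$, while $\bar\xi(t)$ lies in the relative interior of $G$ for $t_1\le t<0$. For each integer $k\ge2/|t_1|$ put $\eta_k(t)=\bar\xi(t+t_1+2/k)$ for $t\le-2/k$. By (F2), $\eta_k$ can be continued as a trajectory in $\spn G$ that vanishes for $t\ge-1/k$. Choose $\epsilon_k>0$ so small that $2^{-k}\bar\xi+\epsilon_k\eta_k\in G$ on $[-2/k,-1/k]$ and $\epsilon_k\int_{-k}^0|\dot\eta_k|\le2^{-k}$. Then
\[
\zeta=\xi+\sum_k\big(2^{-k}\bar\xi+\epsilon_k\eta_k\big)
\]
is a series of safe trajectories converging locally in $W^{1,1}$, so $\zeta\in\mathcal T$. Since $\bar\zeta-\bar\xi$ is safe, $G_\zeta\supset G$, and maximality gives $G_\zeta=G$. By the face property, the integral of $\zeta$ over any interval close to zero then lies in $G$. Hence $\zeta(t)\in G$ for all $t$ near zero. But $\zeta(-3/k)\in\epsilon_k\bar\xi(t_1-1/k)+\Sigma$ lies outside $G$ for every $k$, a contradiction.
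\end{proof}

Fix a unit vector $\ell$ that is nonnegative on $\Sigma$. Then $\ell^\top x\ge\dist(x,\partial\Sigma)$ for $x\in\Sigma$.

\begin{lemma}\label{lem:bundle}
Under the hypotheses of Lemma \ref{lem:strict}, let $T>T_0>T^*$, $\delta=(T-T_0)/3$, and let $\Gamma\subset\inte\N_{T_0}$ be compact. There are Lipschitz trajectories $\xi_1,\dots,\xi_L$ on $[0,T]$, $L\ge N$, and a Lipschitz $n\times n$ matrix function $\Xi$ whose columns are trajectories, such that:
\begin{itemize}
\item[1)] $\xi_j(s)=e^{Fs}v_j$ for $j\le N$ and $s\le\delta$, and $\Gamma$ lies in the interior of the convex hull of the points $\xi_j(0)$, $j>N$;
\item[2)] $\xi_j(T)=\zero$, $\Xi(T)=\zero$, and $\Xi(s)$ is invertible for $0<s<T$;
\item[3)] for $1\le j\le L$ and $z\in\mathbb B$, the trajectory $g(j,z,s)=\xi_j(s)+\Xi(s)z$ lies in $\inte\Sigma$ for $0<s<T$, and $\ell^\top\partial_sg\le\frac\kappa s\,\ell^\top g$ for almost all $s$, with $\kappa$ independent of $j$ and $z$.
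\end{itemize}
\end{lemma}

\begin{proof}
For $j\le N$ put $s_j=\delta$ and $y_j=e^{F\delta}v_j$. Lemmas \ref{lem:lin} and \ref{lem:int}, applied on $[\delta,2\delta]$, give $y_j\in\inte\N_{T_0+\delta}$. For $j>N$ put $s_j=0$, and let the $y_j$ be finitely many points of $\inte\N_{T_0}$ whose convex hull contains $\Gamma$ in its interior.

For small $\epsilon>0$, all points $y_j-\epsilon\omega(s_j-T)$ lie in $\inte\N_{T_0+\delta}$. Let $\zeta_j$ be a Lipschitz safe trajectory that starts from this point at time $s_j$ and vanishes from time $T-\delta$ on. Define $\xi_j(s)=\zeta_j(s)+\epsilon\omega(s-T)$ on $[s_j,T]$, and use 1) before $s_j$. Then $d(s)=\min_j\dist(\xi_j(s),\partial\Sigma)$ is continuous and positive on $(0,T)$, and $d(T)=0$.

We have $\ell^\top\dot\xi_j\le\frac\kappa s\ell^\top\xi_j$. Indeed, on $(T-\delta,T)$ the left side is nonpositive. Near $s=0$ the function $\ell^\top\xi_j$ is either analytic and not identically zero, or Lipschitz and positive. In between it is Lipschitz and bounded away from zero.

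For a smooth scalar function $\varphi$, let $\Xi[\varphi]$ have as columns the $n$ trajectories obtained from (F1) by taking $z_i=s^k\varphi(s)$ for one pair $i$, $k<n_i$, with the other components zero. It is invertible wherever $\varphi\ne0$, because a nonzero polynomial of degree below $n_i$ cannot vanish to order $n_i$. Take a locally finite sum $\varphi=\sum\epsilon_k\varphi_k$ of bump functions that is positive on $(0,T)$. Since $\Xi[\varphi]$ is linear and local in $\varphi$, small enough $\epsilon_k>0$ give $|\Xi|+|\dot\Xi|\le d/2$ for $\Xi=\Xi[\varphi]$. This proves 2). It also gives $g\in\inte\Sigma$, $\ell^\top g\ge\frac12\ell^\top\xi_j$ and $\ell^\top\partial_sg\le(\frac\kappa s+\frac12)\ell^\top\xi_j$, which prove 3).
\end{proof}

\section{Feedback Induced by Nested Convex Sets}\label{sec:nest}
The hypotheses and the notation of Lemma \ref{lem:bundle} are in force throughout this section.

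\subsection{Three nested families}
Put $\xi_0=\zero$, so that $g(0,z,s)=\Xi(s)z$. On $S=\{0,\dots,L\}\times\mathbb B\times(0,T)$ let $\nu$ be the product of the counting measure, the uniform probability measure and the Lebesgue measure. Since $\Xi(s)$ is invertible,
\begin{equation}\label{eq:null}
\nu\{p^\top g=0\}=0\qquad\text{for every }p\ne\zero.
\end{equation}
For a measurable $c:S\to[0,1]$, the zonoid $Z[c]=\{\int\mu g\,d\nu:0\le\mu\le c\}$ is compact and convex. Its support function is $\int c\,(p^\top g)_+d\nu$.

Let $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(r)=0$ otherwise. For $0\le\tau\le T$ and $\sigma,\rho\ge0$ define
\begin{gather*}
c_{\tau,\rho}(j,z,s)=\begin{cases}\psi(s-T+\tau),&j\ge1,\\ \psi(s-T+\min\{\rho,T\}),&j=0,\end{cases}\\
b(\sigma,s)=\Big(\psi\big(\tfrac{\min\{\sigma,\delta\}+s}2\big)-\psi(s)\Big)_+,\qquad a(\sigma)=\int_0^\sigma b(r,0)\,dr,\\
Y_\sigma=\Big\{V\alpha+\int_0^\delta e^{Fs}V\beta(s)\,ds:\ 0\le\alpha\le a(\sigma)\one,\ \ 0\le\beta(s)\le b(\sigma,s)\one\Big\}.
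\end{gather*}
The compact convex sets $Y_\sigma$ increase from $Y_0=\{\zero\}$, and their union is $\Omega$. The function
\[
I(\rho,p)=\int_{j=0}\psi'(s-T+\min\{\rho,T\})\,(p^\top g)_+\,d\nu
\]
is continuous, and positive for $\rho>0$, $|p|=1$. Choose $P\succ0$ with $PF+F^\top P\prec0$, and scale it so that $|y|\le\min_{|p|=1}I(T,p)$ on the ellipsoid $\mathcal E=\{y:y^\top Py\le1\}$. The three families are
\begin{equation}\label{eq:fam}
\cP_\tau=Z[c_{\tau,0}],\qquad\cQ_\sigma=Z[c_{T,0}]+Y_\sigma,\qquad\cR_\rho=Z[c_{T,\rho}]+\Omega+(\rho-T)_+\mathcal E.
\end{equation}
The first grows from $\{\zero\}$ to $\cP_T=\cQ_0$. The second exhausts the closed convex set
\[
\D=\cP_T+\Omega=\cR_0,\qquad\Omega\subset\D\subset\Sigma.
\]
The third exhausts $\R^n$. Every set in \eqref{eq:fam} has the form $Z[c]+Y$, and both $c$ and $Y$ are nondecreasing along the whole chain.

Let $\tau(x)$, $\sigma(x)$ and $\rho(x)$ be the least parameters for which the respective sets contain $x$. They are defined on $\cP_T$, $\D$ and $\R^n$. Each family is continuous in the Hausdorff distance, so the minima are attained and are lower semicontinuous in $x$. For the same reason, $x$ is a boundary point of its least set whenever the least parameter is positive. Since $\cP_0=\{\zero\}$, every $x\in\R^n$ lies on the boundary of some set of the chain.

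\subsection{The feedback}
Given $x$, take any set $Z[c]+Y$ of the chain that has $x$ on its boundary, and any normal $p$ at $x$. By \eqref{eq:null},
\begin{equation}\label{eq:rep}
x=\int\mu g\,d\nu+y,\qquad\mu=c\cdot1_{\{p^\top g>0\}},\qquad y\text{ maximizes $p^\top y$ on }Y.
\end{equation}
The control is
\begin{equation}\label{eq:u}
u(x)=Kx+w(x),\qquad w(x)=\int\mu\,B^+(\partial_sg-Fg)\,d\nu.
\end{equation}
In words, the state is written as a superposition of reference trajectories, and the same superposition of their inputs is applied.

\begin{lemma}\label{lem:cont}
The density $\mu\in L^1(\nu)$ depends only on $x$, and this dependence is uniformly continuous on $\R^n$. Hence $w$ is well defined, bounded and uniformly continuous, and $w(\zero)=\zero$.
\end{lemma}

\begin{proof}
Consider representations \eqref{eq:rep} of $x$ and $\tilde x$, named so that $\tilde c\le c$ and $\tilde Y\subset Y$. Then $(\mu-\tilde\mu)p^\top g\ge0$ and $p^\top(y-\tilde y)\ge0$. Therefore
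\[
|x-\tilde x|\ge p^\top(x-\tilde x)\ge\int|\mu-\tilde\mu|\,|p^\top g|\,d\nu,
\]
and for every $\epsilon>0$
\[
\|\mu-\tilde\mu\|_{L^1}\le\frac{|x-\tilde x|}\epsilon+\sup_{|p|=1}\nu\{|p^\top g|\le\epsilon\}.
\]
The supremum tends to zero with $\epsilon$, by \eqref{eq:null}, boundedness of $g$ and compactness of the sphere. This proves uniqueness of $\mu$ (take $\tilde x=x$) and uniform continuity. The claims about $w$ follow because $g$ and $\partial_sg$ are essentially bounded and $c_{0,0}=0$.
\end{proof}

Since $\partial_sg-Fg\in\im B$, the closed-loop vector field is
\begin{equation}\label{eq:f}
f(x)=Fx+Bw(x)=\int\mu\,\partial_sg\,d\nu+Fy.
\end{equation}
It is continuous and has linear growth, so solutions exist, are $C^1$, and extend to $[0,\infty)$. For each family in \eqref{eq:fam}, let $\theta$ be its parameter, $h(\theta,p)$ its support function, and $h'$ the right derivative of $h$ in $\theta$. For $\cP_\tau$ the integral defining $h$ is smooth in $\tau\in\R$, so $h'(T,p)$ also makes sense.

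\begin{lemma}\label{lem:normal}
If $p$ is a normal at $x$ to the set with parameter $\theta>0$, then
\begin{equation}\label{eq:normal}
p^\top f(x)\le-h'(\theta,p).
\end{equation}
For $\cP_\tau$ we have $h'(\tau,p)>0$ unless $x=\zero$. For $\cR_\rho$ we have $h'(r,p)>0$ for all $r>0$, and $p^\top f(x)\le-\chi(\rho)$ with a fixed $\chi\in\mathcal K_\infty$.
\end{lemma}

\begin{proof}
Almost everywhere, $\mu\,p^\top\partial_sg=c\,\partial_s(p^\top g)_+$. Since $c=0$ at $s=0$ and $g=\zero$ at $s=T$, integration by parts in \eqref{eq:f} gives
\begin{equation}\label{eq:parts}
p^\top f(x)=-\int\partial_sc\,(p^\top g)_+\,d\nu+p^\top Fy.
\end{equation}

\textit{The family $\cP_\tau$.} Here $y=\zero$ and $\partial_sc=\partial_\tau c$, so \eqref{eq:normal} is an equality. If $x\ne\zero$, then the set $\{c>0,\ p^\top g>0\}$ has positive measure, and $\partial_\tau c>0$ on it.

\textit{The family $\cQ_\sigma$.} Put $\Phi(s)=\sum_{j\le N}(p^\top e^{Fs}v_j)_+$. By Jensen's inequality in $z$, the integral in \eqref{eq:parts} is at least $\int_0^\delta\psi'\Phi\,ds$. Write $y=V\alpha+\int_0^\delta e^{Fs}V\beta\,ds$, where $\alpha$ and $\beta$ are necessarily maximizers. If $p^\top v_j>0$, then $\alpha_j=a(\sigma)$ and $(M\alpha)_j\le a(\sigma)(M\one)_j\le0$. If $p^\top v_j<0$, then $\alpha_j=0$ and $(M\alpha)_j\ge0$. Thus $p^\top FV\alpha=p^\top VM\alpha\le0$. The contribution of $\beta$ to $p^\top Fy$ is
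\[
\int_0^\delta b\,\dot\Phi\,ds=-b(\sigma,0)\Phi(0)-\int_0^\delta\partial_sb\,\Phi\,ds,
\]
because $b(\sigma,\delta)=0$. The definition of $b$ gives $0\le\partial_\sigma^+b\le\partial_sb+\psi'(s)$ for almost all $s$. Hence
\begin{equation}\label{eq:Q}
p^\top f(x)\le-b(\sigma,0)\Phi(0)-\int_0^\delta\partial_\sigma^+b\,\Phi\,ds=-h'(\sigma,p).
\end{equation}

\textit{The family $\cR_\rho$.} Here $y=y_1+(\rho-T)_+y_2$, with maximizers $y_1\in\Omega$ and $y_2\in\mathcal E$. Invariance of $\Omega$ gives $p^\top Fy_1\le0$. Since $p=Py_2/|Py_2|$, we have $p^\top Fy_2\le-\kappa$. So \eqref{eq:parts} yields
\[
p^\top f(x)\le-I(\rho,p)-\kappa(\rho-T)_+.
\]
For $\rho<T$ we have $h'=I(\rho,p)$. For $\rho\ge T$ we have $0<h'=p^\top y_2\le I(T,p)=I(\rho,p)$. Finally, $\min_{|p|=1}I(\rho,p)+\kappa(\rho-T)_+$ is continuous, positive for $\rho>0$ and tends to infinity, so it dominates some $\chi\in\mathcal K_\infty$.
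\end{proof}

\subsection{Stability analysis}
\begin{lemma}\label{lem:gauge}
The functions $\rho$, $\sigma$ and $\tau$ are continuous on $\R^n$, $\D$ and $\cP_T\setminus\{\zero\}$, respectively.
\end{lemma}

\begin{proof}
Only upper semicontinuity is needed. Suppose that $x$ belongs to the set with parameter $\theta$ and lies on the boundary of the set with parameter $\tilde\theta>\theta$, with normal $p$. Then $h(\cdot,p)$ is constant on $[\theta,\tilde\theta]$. Lemma \ref{lem:normal} excludes this for $\cR_\rho$, and for $\cP_\tau$ when $x\ne\zero$. This settles $\rho$ and $\tau$.

Let $x_k\to x$ in $\D$. By Lemma \ref{lem:cont}, the remainders in \eqref{eq:rep} satisfy $y_k\to y$, where $y_k\in\Omega$, $x_k-y_k\in\cP_T$ and $y\in Y_{\sigma(x)}$. As $\Omega$ is defined by finitely many linear inequalities, there are $\epsilon_k\to0^+$ with $y_k-(1-\epsilon_k)y\in\Omega$. This vector tends to zero, so by pointedness it equals $V\alpha_k$ with $0\le\alpha_k\to\zero$. The function $a$ is strictly increasing. Hence, for any $\tilde\sigma>\sigma(x)$ and all large $k$, we have $y_k\in Y_{\tilde\sigma}$ and $\sigma(x_k)\le\tilde\sigma$.
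\end{proof}

The function $\tau$ is in general discontinuous at the origin, so it cannot prevent solutions from leaving the origin. The flatness of $\psi$ does this, in Step 4 below.

\begin{theorem}\label{thm:stab}
The control \eqref{eq:u} is a finite-time stabilizer, all solutions starting in $\D$ stay in $\D$, and $\limsup_{x_0\to\zero}T_u(x_0)\le T$.
\end{theorem}

\begin{proof}
Let $x(\cdot)$ be any solution of $\dot x=f(x)$.

\textit{Step 1: a Dini estimate.} Let $\theta(t)$ be one of $\rho(x(t))$, $\sigma(x(t))$, $\tau(x(t))$. Suppose that it is defined, positive and continuous near $t$, and that $h'=h'(\theta(t),p)>0$ for a normal $p$ at $x(t)$. As $t'\uparrow t$, \eqref{eq:normal} gives
\[
h(\theta(t'),p)-h(\theta(t),p)\ge p^\top\big(x(t')-x(t)\big)\ge(t-t')(h'+o(1)).
\]
So $\theta(t')>\theta(t)$, and the left side equals $(\theta(t')-\theta(t))(h'+o(1))$. The upper left Dini derivative of $\theta$ at $t$ is therefore at most $-1$.

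\textit{Step 2: reaching $\D$.} Step 1 applies whenever $\rho(x(t))>0$. By (F4),
\begin{equation}\label{eq:rho}
\rho(x(t))\le(\rho(x(0))-t)_+.
\end{equation}

\textit{Step 3: reaching $\cP_T$.} Let $x(0)\in\D$. By \eqref{eq:rho}, the solution stays in $\D$. Call $t>0$ exceptional if $\sigma(x(t))>0$ and $h'=0$ for some normal $p$ to $\cQ_{\sigma(x(t))}$ at $x(t)$. We show that there are only countably many exceptional times.

At such a time \eqref{eq:Q} gives $\Phi(0)=0$. So $p$ is nonpositive on $\Omega$, $p^\top y=0$, and $p$ is a normal to $\D$ at $x(t)$. Then $p^\top x(\cdot)$ has a maximum at $t$, so $p^\top f(x(t))=0$. Both terms on the right of \eqref{eq:parts} are nonpositive, hence both vanish. Thus $p^\top g\le0$ for all $j\ge1$, and $\mu=0$. It follows that $x(t)$ is a nonzero point of the face $W=\Omega\cap p^\perp$ and that $\dot x(t)=Fx(t)$. Also $p^\top e^{Fs}v_j\le-|\Xi(s)^\top p|<0$ for $j\le N$ and $0<s<\delta$. Therefore
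\begin{equation}\label{eq:W}
\text{no nonzero $y\in W$ satisfies $e^{Fs}y\in\spn W$ for all $s\ge0$.}
\end{equation}

Fix one of the finitely many faces $W$ with this property. Let $J_0$ be the set of times at which $x(t)\in W\setminus\{\zero\}$ and $\dot x(t)=Fx(t)$. Let $J_{k+1}$ be the set of nonisolated points of $J_k$. Taking difference quotients along $J_k$ shows, by induction, that $x(t),Fx(t),\dots,F^kx(t)\in\spn W$ for $t\in J_k$. By the Cayley--Hamilton theorem and \eqref{eq:W}, $J_{n-1}$ is empty. Each set $J_k\setminus J_{k+1}$ is countable, and so is $J_0$.

Step 1 and (F4) now give
\begin{equation}\label{eq:sigma}
\sigma(x(t))\le(\sigma(x(0))-t)_+.
\end{equation}

\textit{Step 4: reaching and keeping the origin.} Let $x(0)\in\cP_T$. By \eqref{eq:sigma}, the solution stays in $\cP_T$. By Step 1, $\tau(x(t))+t$ is nonincreasing as long as $x(t)\ne\zero$, so the origin is reached by time $T$.

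Put $r(t)=\ell^\top x(t)=\int\mu\,\ell^\top g\,d\nu$. This vanishes only if $x(t)=\zero$. Split the integral $\dot r=\int\mu\,\ell^\top\partial_sg\,d\nu$ at any level $s=s_0>0$. Use Lemma \ref{lem:bundle}.3) for $s\ge s_0$, and $\mu\le\psi(s_0)$ for $s<s_0$. The result is
\[
\dot r\le\kappa\big(r/s_0+e^{-1/s_0}\big).
\]
For $0<r<1$, the choice $s_0=1/\ln(1/r)$ gives $\dot r\le\kappa r(1+\ln(1/r))$. The reciprocal of the right side is not integrable at $r=0$. Hence $r$ cannot leave zero.

\textit{Step 5: uniformity.} Each solution vanishes from time $t_1+\sigma(x(t_1))+T$ on, where $t_1=\rho(x(0))$. By Lemma \ref{lem:gauge} and the linear growth of $f$, the function $T_u$ is locally bounded. Let $x_k$ be solutions with $x_k(0)\to\zero$. By the Arzel\`a--Ascoli theorem and uniqueness of the zero solution, $x_k\to\zero$ uniformly on compact intervals. The above bounds on their settling times therefore tend to $T$, and $\sup_{t\ge0}|x_k(t)|\to0$. This proves Lyapunov stability and the last claim.
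\end{proof}

\subsection{ISS and ISSf analysis}
\begin{theorem}\label{thm:iss}
The system \eqref{eq:pert} with the control \eqref{eq:u} is ISS, and it is ISSf on $\D$.
\end{theorem}

\begin{proof}
Since $u$ is uniformly continuous, \eqref{eq:pert} reads $\dot x=f(x)+d$ with $|d|\le\gamma_0(|q|)$ for some $\gamma_0\in\mathcal K_\infty$. It suffices to treat $d$ as the input.

Let $x(0)\in\D$ and $\bar d=\|d\|_{L^\infty(0,t_1)}$. Let the maximum $\bar\rho$ of $\rho(x(\cdot))$ on $[0,t_1]$ be attained at $t$, and suppose that $\chi(\bar\rho)>\bar d$. Then $t>0$. For a normal $p$ to $\cR_{\bar\rho}$ at $x(t)$, Lemma \ref{lem:normal} gives
\[
p^\top\big(x(t')-x(t)\big)\ge(t-t')\big(\chi(\bar\rho)-\bar d+o(1)\big)>0\qquad\text{as }t'\uparrow t.
\]
So $x(t')\notin\cR_{\bar\rho}$, which is impossible. Thus $\bar\rho\le\chi^{-1}(\bar d)$. The Hausdorff distance between $\cR_\rho$ and $\D$ is continuous, nondecreasing in $\rho$, and zero at $\rho=0$. This proves ISSf.

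Let $U_1$ be given by (F5), and let $U_0=x^\top Px$. As $w$ is bounded, there is $r_0>0$ such that $\nabla U_0^\top f\le-\kappa|x|^2$ where $U_0\ge r_0$. Take smooth nondecreasing functions $\chi_0,\chi_1$ vanishing at zero. Let $\chi_0=0$ on $[0,r_0]$ and $\chi_0'=1$ beyond $r_0+1$. Let $\chi_1$ be eventually constant, with $\chi_1'(U_1)>0$ on $\{U_0\le r_0+1\}$. Then $U=\chi_0(U_0)+\chi_1(U_1)$ is proper and positive definite. The ratio $-\nabla U^\top f/|\nabla U|$ is continuous and positive off the origin and tends to infinity with $|x|$. So it is at least $2\chi_2(|x|)$ for some $\chi_2\in\mathcal K_\infty$. Thus $|d|\le\chi_2(|x|)$ implies $\dot U\le\frac12\nabla U^\top f$. ISS follows by the usual comparison argument \cite{SW}, which applies to each solution separately.
\end{proof}

\section{Nonovershooting Finite-Time Stabilizer}\label{sec:main}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, the following statements are equivalent:
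\begin{itemize}
\item[(a)] some finite-time stabilizer is safe from $\Omega$;
\item[(b)] $\Omega\subset\N$.
\end{itemize}
If $\Sigma$ is polyhedral, they are also equivalent to
\begin{itemize}
\item[(c)] $E(\lambda)\cap\inte\Sigma\ne\emptyset$ for every real $\lambda<\lambda_0$.
\end{itemize}
Let (b) hold. Then $T^*<\infty$, and for all $T_0>T^*$, $\varepsilon>0$, $R>0$ and every compact $\Gamma\subset\inte\N_{T_0}$ there is a finite-time stabilizer $u=Kx+w(x)$ such that
\begin{itemize}
\item $w$ is bounded and uniformly continuous on $\R^n$;
\item a closed convex set $\D$ with $\Omega\cup\Gamma\subset\D\subset\Sigma$ is positively invariant for all solutions;
\item $T_u(x_0)\le T_0+\varepsilon$ whenever $|x_0|\le R$;
\item the system \eqref{eq:pert} is ISS, and it is ISSf on $\D$.
\end{itemize}
No finite-time stabilizer that is safe from $\Omega$ satisfies $\sup_{|x_0|\le R}T_u(x_0)<T^*$.
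\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is immediate. So is the last claim, since each $\N_T$ is a cone.

\textit{(b)$\Rightarrow$(a) and the listed properties.} As $\Omega$ is finitely generated, $T^*<\infty$. Apply Section \ref{sec:nest} with $T=T_0+\varepsilon/2$. The unit vectors $p$ with $p^\top x\ge0$ for some $x\in\Gamma$ form a compact set. For each of them $p^\top\xi_j(0)>0$ for some $j$, so the support function of $\cP_T$ is positive on this set. Comparing support functions gives $\Gamma\subset r\cP_T$ for all large $r$.

Replace $w(x)$ by $rw(x/r)$. This multiplies the solutions, the perturbations and the set $\D$ by $r$ and leaves time unchanged. For large $r$, all the properties follow from Lemma \ref{lem:cont} and Theorems \ref{thm:stab} and \ref{thm:iss}.

\textit{(b)$\Rightarrow$(c).} Let $v\in\Omega$ be an eigenvector for $\lambda_0$, so that $v\in\inte\Sigma$. Let $\xi$ be a safe trajectory that equals $e^{\lambda_0t}v$ for $t\le0$ and vanishes for large $t$. For $\lambda<\lambda_0$ the integral $y=\int_\R e^{-\lambda t}\xi\,dt$ converges and lies in $\inte\Sigma$. Moreover, $(A-\lambda I)y=\int_\R e^{-\lambda t}(A\xi-\dot\xi)\,dt\in\im B$.

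\textit{(c)$\Rightarrow$(b).} Write $\Sigma=\{x:Cx\ge0\}$, where $C$ has no zero row. Let $v\in\Omega$ be any eigenvector of $F$, with eigenvalue $\lambda_1\le\lambda_0$. We first prove that $v\in\overline\N$. Put $D(r)=C\Pi(\lambda_1-r)$. By (c) and Assumption \ref{as:2}, the inequality $D(r)z>0$ is solvable for every $r\ge0$. For $r=0$ it is solved by a vector $z_0$ with $\Pi(\lambda_1)z_0=v$.

Each polyhedron $\{z:D(r)z\ge\one\}$ contains a point given by Cramer's rule from a nonsingular square submatrix of $D(r)$, with the remaining coordinates zero. One of the finitely many submatrices serves for an unbounded set of $r$. It then serves for all large $r$, since the sign of a rational function is eventually constant. Multiplying by the squared determinant gives a polynomial vector $z_\infty$ with $D(r)z_\infty(r)>0$ for large $r$.

A partition of unity now gives a continuous $z$ on $[0,\infty)$ with $Dz>0$, $z(0)=z_0$, and $z=z_\infty$ for large $r$. The entries of $Dz$ are eventually polynomial, so they have a positive lower bound. Take an integer $d\ge0$ with $|D(r)|\le\kappa(1+r)^d$. The function $(1+r)^d(z-z_\infty)$ is continuous in the variable $1/(1+r)\in[0,1]$. Approximate it uniformly by a polynomial vector $\pi$ in this variable, with equality at $r=0$. If the approximation is close enough, then
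\[
\tilde z(r)=z_\infty(r)+(1+r)^{-d}\,\pi\big(\tfrac1{1+r}\big)
\]
satisfies $D\tilde z>0$ on $[0,\infty)$, and $\tilde z(0)=z_0$. By (F3), for large $k$,
\[
(1+r)^k\,\Pi(\lambda_1-r)\tilde z(r)=\sum_{i=0}^lx_ir^i,\qquad x_i\in\Sigma,\quad x_0=v.
\]
This vector lies in $E(\lambda_1-r)$. Comparing coefficients, $(A-\lambda_1I)x_i+x_{i-1}\in\im B$ for $0\le i\le l+1$, where $x_{-1}=x_{l+1}=\zero$. Hence, for every $T>0$,
\[
\xi(t)=e^{\lambda_1t}\sum_{i=0}^lx_i\Big(-\frac d{dt}\Big)^i\Big(1-\frac tT\Big)^{l+1}
\]
is a trajectory. It is safe on $[0,T]$, because the scalar factors are nonnegative. Also $\xi(T)=\zero$, and $\xi(0)\to v$ as $T\to\infty$. Thus $v\in\overline\N$.

Lemma \ref{lem:int}, applied to $e^{\lambda_1t}v$, gives $v\in\inte\N$. By Lemma \ref{lem:lin}, for every nonzero $x\in\Omega$ the direction of $e^{Ft}x$ tends to such an eigenvector. So $e^{Ft}x\in\N$ for large $t$, and therefore $x\in\N$.
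\end{proof}

\begin{remark}
Let $\Sigma=\{x:Cx\ge0\}$, where $C$ has no zero row. By Gordan's alternative, (c) fails exactly when
\[
\eta^\top(A-\lambda I)=\zeta^\top C,\qquad\eta^\top B=\zero,\qquad\zeta\ge0,\quad\zeta\ne\zero
\]
is solvable for some $\lambda<\lambda_0$. For a single constraint, under Assumptions \ref{as:1} and \ref{as:2}, \emph{the upgrade exists if and only if $(A,B,C)$ has no real invariant zero to the left of $\lambda_0$.}
\end{remark}

\begin{remark}
Polyhedrality cannot be dropped from (c)$\Rightarrow$(b). Take the triple integrator and $\Sigma=\{x_1\ge0,\ x_1+x_3\ge0,\ x_1(x_1+x_3)\ge x_2^2\}$. Let $K$ place all poles at $-1$, and let $\Omega$ be the ray through $(1,-1,1)^\top$. Every vector $(1,\lambda,\lambda^2)^\top\in E(\lambda)$ lies in $\inte\Sigma$. However, $\frac{d^2}{dt^2}\ln x_1\ge-1$ along safe trajectories, so a positive $x_1$ never reaches zero.
\end{remark}

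The next two corollaries do not need Assumption \ref{as:2}. The first decides, in particular for every linear stabilizer considered in the upgrade theorem of \cite{PK2}, whether its cone can be kept undeformed.

\begin{corollary}\label{cor:same}
Let Assumption \ref{as:1} hold with $\Omega=\Sigma$. A finite-time stabilizer leaving $\Omega$ positively invariant exists if and only if
\begin{equation}\label{eq:same}
\im B\cap\inte\Omega\ne\emptyset\qquad\text{and}\qquad E(\lambda)\cap\inte\Omega\ne\emptyset\quad\text{for all }\lambda\in\R.
\end{equation}
In that case the properties listed in Theorem \ref{thm:main} hold with $\D=\Omega$, after an arbitrarily small change of $K$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:lin}, $(F+\kappa I)\Omega\subset\Omega$ for some $\kappa$. If $\im B$ misses $\inte\Omega$, then some $\eta\ne\zero$ is nonnegative on $\Omega$ and satisfies $\eta^\top B=\zero$. Along safe trajectories $\frac d{dt}\eta^\top\xi=\eta^\top F\xi\ge-\kappa\eta^\top\xi$. So no interior point belongs to $\N$, and both sides of the equivalence fail.

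Now let $Bu_0\in\inte\Omega$, and let $\eta_0$ be positive on $\Omega\setminus\{\zero\}$. Replace $K$ by $K+\epsilon u_0\eta_0^\top$. For small $\epsilon>0$ the new matrix $F$ is Hurwitz, and $F+\kappa I$ maps $\Omega\setminus\{\zero\}$ into $\inte\Omega$. Thus both assumptions hold for it. With the corresponding $\lambda_0$, the set $E(\lambda_0)\cap\inte\Omega$ contains an eigenvector. For $\lambda>\lambda_0$, the integral $\int_0^\infty e^{(F-\lambda I)t}Bu_0\,dt$ converges by Lemma \ref{lem:lin} and lies in $E(\lambda)\cap\inte\Omega$. So (c) is equivalent to \eqref{eq:same}.
\end{proof}

No finite-time stabilizer is safe from a state outside $\N$. For polyhedral safe sets, this bound can be approached without any linear nonovershooting stabilizer being given.

\begin{corollary}\label{cor:max}
Let $\Sigma$ be polyhedral. For every nonempty compact $\Gamma\subset\inte\N$ there is a finite-time stabilizer with a closed convex positively invariant set $\D$, $\Gamma\subset\D\subset\Sigma$, such that \eqref{eq:pert} is ISS and is ISSf on $\D$.
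\end{corollary}

\begin{proof}
Let $\xi$ steer some $x_0\in\Gamma\subset\inte\Sigma$ safely to zero. Write $x_0=\sum_{i<n}A^ib_i$ with $b_i\in\im B$, and put
\[
y(\lambda)=\int_0^\infty e^{-\lambda t}\xi(t)\,dt+\sum_{i<n}\ \sum_{0\le k<i}\lambda^{i-1-k}A^kb_i.
\]
Modulo $\im B$, the matrix $A-\lambda I$ maps the two terms to $-x_0$ and $x_0$. So $y(\lambda)\in E(\lambda)$. As $\lambda\to-\infty$, the first term lies in $\Sigma$ at an exponentially growing distance from $\partial\Sigma$, while the second is a polynomial. Hence there is $\lambda_0<0$ with $y(\lambda)\in\inte\Sigma$ for all $\lambda\le\lambda_0$.

Choose $K$ with $Fy(\lambda_0)=\lambda_0y(\lambda_0)$. The quotient system modulo this eigenvector is controllable, so $F$ can be made Hurwitz. Apply Theorem \ref{thm:main} to the ray $\Omega$ through $y(\lambda_0)$. Here $\Gamma\subset\inte\N_{T_0}$ for large $T_0$, because $\Gamma$ is interior to a polytope with vertices in $\N$.
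\end{proof}

A stable homogeneous closed loop of negative degree has a settling time that tends to zero with the initial state \cite[Section 4]{PK2}. The following proposition shows why we had to leave this class.

\begin{proposition}\label{prop:hom}
Let $m=1$, $n\ge2$, and let Assumption \ref{as:1} hold with $\Omega=\Sigma$. Then $0<T^*\le\infty$. Hence no feedback whose settling time tends to zero at the origin leaves $\Omega$ positively invariant.
\end{proposition}

\begin{proof}
Suppose that $T^*<\infty$. By the first part of the proof of Corollary \ref{cor:same}, we may assume $B\in\inte\Omega$, changing the sign of the input if necessary. Let $\eta_0$ be positive on $\Omega\setminus\{\zero\}$. As $B$ and $AB$ are independent, there is $\eta$ with $\eta^\top B=0$ and $\eta^\top AB=\eta_0^\top B>0$. Then $\eta_1=\eta_0-A^\top\eta$ is orthogonal to $B$. There is $T>0$ such that, along every safe trajectory,
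\[
\frac d{dt}\big[(\eta+t\eta_1)^\top\xi\big]=(\eta_0+tA^\top\eta_1)^\top\xi\ge0\qquad\text{on }[0,T].
\]
So $\eta^\top x\le0$ on $\N_T$. The point $B+\epsilon\eta$ violates this inequality and lies in $\Omega$ for small $\epsilon>0$. Thus $T^*\ge T$. The last claim follows because $\N_T$ is a cone.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A positive system with no safe homogeneous finite-time stabilizer}
Let
\[
A=\begin{pmatrix}-2&1&0\\0&-2&1\\1&0&-2\end{pmatrix},\qquad B=\begin{pmatrix}1\\2\\2\end{pmatrix},\qquad K=\zero,\qquad\Omega=\Sigma=\{x\ge0\}.
\]
The matrix $A$ is Metzler and Hurwitz, and $\det(B,AB,A^2B)=-5$. With $s=\lambda+2$, the vector
\[
x(s)=(s^2+2s+2,\ \ 2s^2+2s+1,\ \ 2s^2+s+2)^\top
\]
is positive for all real $s$ and satisfies $(A-\lambda I)x(s)=(1-s^3)B$. By Corollary \ref{cor:same}, there is a uniformly continuous finite-time stabilizer that keeps the orthant invariant and gives ISS and ISSf. By Proposition \ref{prop:hom}, no homogeneous stabilizer of negative degree keeps the orthant invariant, whichever linear dilation is used.

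\subsection{The Metzler condition for the double integrator}
For $\dot x_1=x_2$, $\dot x_2=u$, the equations in \eqref{eq:PK} force $G_0=\mathrm{diag}(-1,0)$.

First let $\Sigma=\{x_1\ge0\}$ and $K=(-2,-3)$. Let $\Omega$ be generated by the eigenvectors $v_1=(1,-1)^\top$ and $v_2=(1,-2)^\top$, so that $H=(v_1,v_2)^{-1}$. Then $HFH^{-1}$ is diagonal and $-G_0v_1=2v_1-v_2$, so \eqref{eq:PK} fails for every $\tau$. Nevertheless, $(1,\lambda)^\top\in E(\lambda)\cap\inte\Sigma$ for all $\lambda$, and Theorem \ref{thm:main} provides an upgrade.

Next let $K=(-1,-2)$ and $\Omega=\Sigma=\{x_1\ge0,\ x_1+x_2\ge0\}$. Then
\[
HFH^{-1}=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad-HG_0H^{-1}=\begin{pmatrix}1&0\\1&0\end{pmatrix},
\]
so \eqref{eq:PK} holds. But $\im B$ misses $\inte\Omega$. By Corollary \ref{cor:same}, no finite-time stabilizer keeps both constraints, so here some deformation of the cone, as in \cite{PK2}, is unavoidable.

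\section{Conclusions}
Under Assumptions \ref{as:1} and \ref{as:2}, a linear nonovershooting stabilizer has a continuous finite-time upgrade exactly when its cone can be steered safely to the origin in open loop. For a polyhedral safe set, this means that every real eigenvalue to the left of $\lambda_0$ can be assigned with a strictly safe eigenvector. The upgrade is nearly time-optimal on a given ball, and ISS and ISSf need no further condition. Corollaries \ref{cor:same} and \ref{cor:max} dispense with Assumption \ref{as:2}. We have not settled whether (a) and (b) of Theorem \ref{thm:main} remain equivalent without this assumption when $\Omega\ne\Sigma$, or whether the feedback can be made smooth away from the origin.

\begin{thebibliography}{99}
\bibitem{ASKJ} I.~Abel, D.~Steeves, M.~Krstic, and M.~Jankovic. Prescribed-time safety design for a chain of integrators. In \emph{American Control Conference}, 2022.
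\bibitem{AFO} J.-P. Aubin, H.~Frankowska, and C.~Olech. Controllability of convex processes. \emph{SIAM J. Control Optim.}, 24:1192--1211, 1986.
\bibitem{BB} S.~P. Bhat and D.~S. Bernstein. Finite-time stability of continuous autonomous systems. \emph{SIAM J. Control Optim.}, 38:751--766, 2000.
\bibitem{Bo} E.~D. Bolker. A class of convex bodies. \emph{Trans. Amer. Math. Soc.}, 145:323--345, 1969.
\bibitem{Br} P.~Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika}, 6:173--188, 1970.
\bibitem{CLS} F.~H. Clarke, Yu.~S. Ledyaev, and R.~J. Stern. Asymptotic stability and smooth Lyapunov functions. \emph{J. Differential Equations}, 149:69--114, 1998.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 1952.
\bibitem{HC} W.~P. M.~H. Heemels and M.~K. Camlibel. Controllability of linear systems with input and state constraints. In \emph{Conference on Decision and Control}, pages 536--541, 2007.
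\bibitem{Ko} V.~I. Korobov. A general approach to the solution of the bounded control synthesis problem in a controllability problem. \emph{Mat. Sbornik}, 109:582--606, 1979.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{KB} M.~Krstic and M.~Bement. Nonovershooting control of strict-feedback nonlinear systems. \emph{IEEE Trans. Automat. Control}, 51:1938--1943, 2006.
\bibitem{LPWZ} M.~Li, A.~Polyakov, S.~Wang, and G.~Zheng. Finite-time non-overshooting leader-following consensus control for multi-agent systems. arXiv:2412.07855, 2024.
\bibitem{LTZ} J.~Loh\'eac, E.~Tr\'elat, and E.~Zuazua. Minimal controllability time for finite-dimensional control systems under state constraints. \emph{Automatica}, 96:380--392, 2018.
\bibitem{MMOA} P.~Mestres, S.~S. Mousavi, P.~Ong, and A.~D. Ames. Safe stabilizing linear feedback: necessary and sufficient conditions, optimality, and margins. arXiv:2607.21794, 2026.
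\bibitem{PK1} A.~Polyakov and M.~Krstic. Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback. \emph{IEEE Trans. Automat. Control}, 68:6434--6449, 2023.
\bibitem{PK2} A.~Polyakov and M.~Krstic. Homogeneous control systems on cones and nonovershooting finite-time stabilizers. arXiv:2305.08951, 2023.
\bibitem{Ra} A.~Rantzer. Scalable control of positive systems. \emph{European J. Control}, 24:72--80, 2015.
\bibitem{Sa} S.~Saks. \emph{Theory of the Integral}. Second edition, Warsaw, 1937.
\bibitem{SW} E.~D. Sontag and Y.~Wang. On characterizations of the input-to-state stability property. \emph{Systems Control Lett.}, 24:351--359, 1995.
\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus. \emph{Control Theory for Linear Systems}. Springer, 2001.
\end{thebibliography}
\end{document}
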